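# Strong Unicity of Best Polynomial Approximation: The Sharp Exponent Along a Subsequence of Degrees Is Three

Claude

*Autonomous unpublished manuscript*

**1.** Let $P_n$ be the space of real polynomials of degree at most $n$, and let $\|\cdot\|$ be the maximum norm on $[-1,1]$. For a real continuous function $f$ on that interval, let $p_n$ be its best approximation from $P_n$, and put $E_n=E_n(f)=\|f-p_n\|$. By a theorem of Newman and Shapiro [1] there is a least number $M_n=M_n(f)$, the *strong unicity constant*, such that

$$\|p-p_n\|\le M_n\,(\|f-p\|-E_n)\qquad(p\in P_n).\tag{1}$$

It tells us how nearly we must minimize the error in order to know the minimizing polynomial. In particular, it gives a mesh size for which $[-1,1]$ may be replaced by a finite set.

**2.** Shisha [2] gave in closed form a finite set on which the best approximation lies within a prescribed distance of $p_n$. His constant comes from a lower bound for the distance between alternation points, and contains a factor raised to the power $n(n+1)/2$. The later explicit bounds for $M_n$, due to Bridges [3] and Kohlenbach [4] (see also [5]), likewise rest on the separation of these points, and grow at least exponentially with $n$.

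The question of how $M_n(f)$ really behaves as $n\to\infty$ was raised by Poreda [6]. Henry and Roulier [7] conjectured that it is unbounded unless $f$ is a polynomial, and Gehlen [8] proved this. Cline [9] found $M_n(x^{n+1})=2n+1$, and the order of growth is known for some special classes of very smooth functions [10]. The subject is surveyed in [11].

**3.** Our purpose is to determine the growth that can be guaranteed with no assumption on $f$ beyond continuity. We prove that

$$\max_{f\in C[-1,1]}\ \liminf_{n\to\infty}\frac{\log M_n(f)}{\log n}=3.$$

The upper bound follows from an estimate of $M_n$ in terms of two errors $E_n,E_m$ alone, which is sharp within an absolute factor for all $m>n\ge1$ (Theorem 1). For a Lipschitz function, this estimate also solves Shisha's problem with polynomially many points in infinitely many degrees. The lower bound (Theorem 2) takes most of the work.

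The use of $p_{n+1}-p_n$ to study alternation points along a subsequence goes back to Kadec [12]; see also Blatt [13]. We combine it with an inequality for factors of polynomials, of the type due to Kneser [14] and Boyd [15]. In Theorem 2 we pass from a complex extremal problem to a real one, as in the Carathéodory–Fejér method [16]. Here, however, the extremal function has zeros too close to the unit circle for the usual truncation to work.

**4.** For integers $1\le n<m$ put

$$K(n,m)=\exp\Big(2\int_0^n\log\cot\frac{\pi t}{2m}\,dt\Big).$$

Then $K(n,m)=K(m-n,m)$, and $\cot u\le1/u$ gives

$$K(n,m)\le\Big(\frac{2em}{\pi d}\Big)^{2d}\qquad(d=n\text{ or }d=m-n).\tag{2}$$

**THEOREM 1.** *Let $f$ be continuous on $[-1,1]$, let $1\le n<m$, and suppose that $E_m<E_n$. Then*

$$M_n(f)\le K(n,m)\,\frac{E_n+E_m}{E_n-E_m}.\tag{3}$$

*For no pair $n,m$ can $K(n,m)$ be replaced by a number smaller than $\pi K(n,m)/8$.*

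In particular, since $(2e/\pi)^2<3$, we have

$$M_n(f)\le3(n+1)^2\,\frac{E_n+E_{n+1}}{E_n-E_{n+1}}\qquad\text{if }E_{n+1}<E_n.\tag{4}$$

**COROLLARY 1.** *For every continuous $f$, $\sum n^2/M_n(f)=\infty$. Hence $M_n(f)\le n^3\log^2n$ for infinitely many $n$.*

**COROLLARY 2.** *In Theorem 1, let $f$ have Lipschitz constant $\lambda$. Let $\eta>0$, and let $N\ge\pi n$ be an integer with*

$$N\ge\frac{8n\lambda}{\eta}\,K(n,m)\,\frac{E_n+E_m}{E_n-E_m}.\tag{5}$$

*If $q\in P_n$ is the best approximation to $f$ on $C=\{\cos(j\pi/N):0\le j\le N\}$, then $\|q-p_n\|<\eta$. For infinitely many $n$, the right side of (5) may be replaced by $8\lambda\eta^{-1}n^4\log^2n$.*

**REMARK 1.** Suppose, as in [2], that we know only a number $\rho_1$ with $0<\rho_1\le E_n$. Take $m=\lfloor\pi\lambda/\rho_1\rfloor$. The Favard bound $E_m\le\pi\lambda/(2m+2)$, used in [2], gives $E_m<\rho_1/2$. So (5) holds whenever $N\ge24n\lambda\eta^{-1}\{2e\lambda/(n\rho_1)\}^{2n}$. We do not claim that these values of $N$ are minimal.

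**5.** The proof of Theorem 1 uses two lemmas. For trigonometric polynomials, $\|\cdot\|$ is the maximum over a period. The first lemma is proved by means of Jensen's formula, following Boyd [15].

**LEMMA 1.** *If $g,h$ are trigonometric polynomials of degrees at most $n$ and $m-n$, then $\|g\|\,\|h\|\le K(n,m)\|gh\|$.*

*Proof.* Let $d=m-n$ and $\|gh\|=1$. With $w=e^{i\theta}$, the functions $G=w^ng$ and $H=w^dh$ are algebraic polynomials, and $|GH(w)|\le\max(1,|w|)^{2m}$. For distinct $a,b$ on the unit circle put

$$G_1(\zeta)=(\zeta-1)^{2n}G\Big(\frac{b\zeta-a}{\zeta-1}\Big),\qquad H_1(\zeta)=(\zeta-1)^{2d}H\Big(\frac{b\zeta-a}{\zeta-1}\Big).$$

Then $G_1(0)=G(a)$, the coefficient of $\zeta^{2d}$ in $H_1$ is $H(b)$, and

$$|G_1H_1(\zeta)|\le\max(|\zeta-1|,|\zeta-a/b|)^{2m}.$$

Each of the last two distances is the larger one on half of the circle $|\zeta|=R$. Jensen's formula therefore gives

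$$\log|G(a)H(b)|+2d\log R\le\frac{2m}{\pi}\int_{-\pi/2}^{\pi/2}\log|1+Re^{it}|\,dt=\frac{4m}{\pi}\int_0^R\frac{\arctan u}{u}\,du.$$

Take $R=\tan(\pi d/2m)$ and integrate by parts. We obtain $|G(a)H(b)|\le K(d,m)=K(n,m)$. ∎

**LEMMA 2.** *Let $-1\le x_0<\dots<x_{n+1}\le1$, and let the signs $e_i=\pm1$ alternate. Suppose that $Q\in P_m$ and $S\in P_n$ satisfy $e_iQ(x_i)>0$ and $e_iS(x_i)\le e_iQ(x_i)$ for all $i$. Then $\|S\|\le K(n,m)\|Q\|$.*

*Proof.* Regard $Q,S$ as functions of $\theta$, where $x=\cos\theta$, and let $\theta_i=\arccos x_i$. The $2n+2$ points $\theta_0,\dots,\theta_{n+1},-\theta_n,\dots,-\theta_1$ are in cyclic order, and their signs alternate around the circle. By symmetry and continuity it suffices to bound $S(\theta)$ from above at any other point $\theta$.

Of the two points adjacent to $\theta$, discard the one with sign $-1$. Write the rest as $t_0<\dots<t_{2n}<\theta<t_0+2\pi$, so that $t_i$ has sign $(-1)^i$. Choose zeros $z_i\in(t_{i-1},t_i)$ of $Q$. Then $Q=gh$, where $g(t)=\prod_{i=1}^{2n}\sin\frac12(t-z_i)$ has degree $n$ and $h$ has degree at most $m-n$. Both $g(t_i)$ and

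$$\ell_i=\prod_{j\ne i}\frac{\sin\frac12(\theta-t_j)}{\sin\frac12(t_i-t_j)}$$

have the sign $(-1)^i$. By trigonometric interpolation,

$$S(\theta)=\sum\ell_iS(t_i)\le\sum\ell_i\,g(t_i)h(t_i)\le\|h\|\sum\ell_i\,g(t_i)=\|h\|\,g(\theta).$$

Now apply Lemma 1. ∎

**6.** *Proof of Theorem 1.* Let $x_0,\dots,x_{n+1}$ be alternation points, with $e_i(f-p_n)(x_i)=E_n$. For $p\in P_n$, $p\ne p_n$, put $\epsilon=\|f-p\|-E_n>0$. Then

$$e_i(p_n-p)(x_i)\le\epsilon,\qquad e_i(p_m-p_n)(x_i)\ge E_n-E_m,\qquad\|p_m-p_n\|\le E_n+E_m.$$

Lemma 2, with $S=(p_n-p)/\epsilon$ and $Q=(p_m-p_n)/(E_n-E_m)$, gives (3).

For the last assertion, let $z_1<\dots<z_m$ be the zeros of the Chebyshev polynomial $T_m$. For small $\delta>0$ choose $x_0$ just left of $z_1$, and $x_i$ just right of $z_i$ for $1\le i\le n+1$, so that $T_m(x_i)=e_i\delta$. The signs $e_i$ alternate.

By modifying $T_m/2$ near the $x_i$ we obtain a continuous $f$ with $\|f-T_m\|\le\frac12$, with $f(x_i)=e_i(\frac12+\delta)$, and with $|f|<\frac12+\delta$ elsewhere. Thus $p_n=0$, and the fraction in (3) is at most $(1+\delta)/\delta$.

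Let $S\in P_n$ interpolate $T_m$ at $x_0,\dots,x_n$. All its zeros lie in $(x_0,x_n)$, so $e_{n+1}S(x_{n+1})<0$. Hence $\|f+tS\|=E_n+t\delta+o(t)$ as $t\downarrow0$, and $M_n(f)\ge\|S\|/\delta$.

Write $T_m=gh$ with $g=\prod_{i\le n}(x-z_i)$. As $\delta\to0$, $S$ tends to the Hermite interpolant $h(z_1)g$, and

$$|h(z_1)g(1)|=\prod_{i>n}\frac{z_i-z_1}{z_i+1}\cdot\prod_{i\le n}\cot^2\frac{\pi(i-\frac12)}{2m}.$$

The first product is at least $(1+z_1)|T_m'(z_1)|=m\tan(\pi/4m)\ge\pi/4$. The second is at least $K(n,m)/2$, because $\log(u\cot u)$ is concave on $(0,\pi/2)$ and $\prod_{i\le n}(i-\frac12)\le\sqrt2\,(n/e)^n$. ∎

*Proof of Corollary 1.* If $f$ is a polynomial, then $M_n=1$ for large $n$. Otherwise $0<E_n\to0$, so $\sum(1-E_{n+1}/E_n)=\infty$. By (4), $1-E_{n+1}/E_n\le6(n+1)^2/M_n$. ∎

*Proof of Corollary 2.* We may assume $f(0)=0$, so that $|q|\le2\lambda$ on $C$. Every angle is within $\pi/2N$ of a multiple of $\pi/N$. Bernstein's inequality gives first $\|q\|\le4\lambda$, and then

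$$\|f-q\|-E_n\le\frac{\pi}{2N}(\lambda+4n\lambda)<\frac{8n\lambda}{N}.$$

Now use (1), together with (3) or Corollary 1. ∎

**7. THEOREM 2.** *There is a continuous function $f$ on $[-1,1]$ such that, for every $\epsilon>0$,*

$$M_n(f)\ge n^{3-\epsilon}\qquad\text{for all sufficiently large }n.$$

The difficulty is that $M_n$ must be large in every degree, including those in which $E_n$ actually decreases. We build $f$ from rational functions with poles at distance about $s$ from the eighteenth roots of unity. In Section 8 we choose the residues so that, in every degree, a complex extremal function has a zero at distance about $s$ from the unit circle. In Section 9 this zero yields two nearly best real polynomials that are comparatively far apart. In Section 10 we join the pieces.

From now on, functions of $x=\cos\theta$ are regarded as functions of $w=e^{i\theta}$ that are even in $\theta$. Let $\Xi$ be the set of eighteenth roots of unity. Let $s>0$ be small, and put $r=e^{-s}$. Constants implied by $O$, $\lesssim$ and $\asymp$ do not depend on $s$ or on the degree $k$.

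**8.** Given real numbers $\gamma_\xi=\gamma_{\bar\xi}$ and unimodular numbers $v_\xi=\overline{v_{\bar\xi}}$, consider the bounded analytic functions $S$ on the unit disc with

$$S(r\xi)=e^{-s\gamma_\xi}v_\xi\,(r\xi)^k\qquad(\xi\in\Xi).\tag{6}$$

We use Pick's theorem [17, Chapter I]. A solution with $|S|\le\sigma$ exists if and only if the matrix with entries $(\sigma^2-S(r\xi)\overline{S(r\zeta)})/(1-r^2\xi\bar\zeta)$ is positive semidefinite. The solution of least supremum norm is unique, and equals $\sigma_kI_k$, where $\sigma_k>0$ and $I_k$ is a Blaschke product of degree at most 17.

By uniqueness, $I_k$ has real Taylor coefficients. Multiplying a solution by $w$ shows that $\sigma_{k+1}\le\sigma_k$. We write $b_a$ for the Blaschke factor with zero $a$, normalized by $b_a(0)>0$ when $a\ne0$.

**LEMMA 3.** *One can choose $\gamma_\xi=\gamma_\xi^0+O(\sqrt s)$ and $v_\xi=v_\xi^0+O(\sqrt s)$, where $\gamma^0,v^0$ are fixed and $v_\xi^0$ is nonreal for nonreal $\xi$, so that for small $s$ and all $k\ge0$:*

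(a) $\sigma_k=e^{-sk}(1+O(s))$;

(b) *every zero $a$ of $I_k$ satisfies $1-|a|\lesssim|1-\bar ar\xi|^2$ for all $\xi\in\Xi$;*

(c) *some zero $a$ of $I_k$ satisfies $1-|a|\asymp s$.*

*Proof.* For real $\gamma$ and unimodular $u$, indexed by distinct points of the circle, let $A(\gamma,u)$ be the Hermitian matrix with diagonal entries $\gamma_\xi$ and off-diagonal entries $(1-u_\xi\bar u_\zeta)/(1-\xi\bar\zeta)$. A *lowest eigenvector* is one belonging to the least eigenvalue. We first arrange that lowest eigenvectors have a zero entry.

(i) *Six points.* Let $\omega$ range over the sixth roots of unity, and put $\beta=e^{2\pi i/3}$, $\kappa=e^{\pi i/3}$. Let $\Gamma_\omega=0$ for $\omega=\beta,\bar\beta$, and $\Gamma_\omega=T$ otherwise, where $T$ is large. Put

$$\chi_1=1,\qquad\chi_{-1}=-1,\qquad\chi_\beta=-i,\qquad\chi_{\bar\omega}=\bar\chi_\omega,$$

with the unimodular number $\chi_\kappa$ still to be chosen. For $m$ modulo 6, let $U_\omega=\chi_\omega\omega^m$ and $D_m=A(\Gamma,U)$.

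The matrix $D_m$ commutes with the involution $(Ry)_\omega=U_\omega\bar\omega\,y_{\bar\omega}$. Its block on $\{\beta,\bar\beta\}$ equals $(\operatorname{Im}U_\beta/\operatorname{Im}\beta)R$. Here $\operatorname{Im}U_\beta$ is $-1$ if $3\mid m$, and $\frac12$ otherwise.

For large $T$ the least eigenvalue of $D_m$ is simple. As $T\to\infty$, it and its unit eigenvector $y$ tend to those of the block, uniformly in $\chi_\kappa$. In particular, the least eigenvalue tends to $-2/\sqrt3$ or $-1/\sqrt3$. We have $Ry=\pm y$, with the minus sign if $3\nmid m$, and we may normalize $y_{\bar\omega}=\bar y_\omega$. All this also holds for the submatrix obtained by deleting $\kappa,\bar\kappa$.

Now $(Ry)_1=y_1$ and $(Ry)_{-1}=(-1)^my_{-1}$. So one of $y_1,y_{-1}$ vanishes if $m$ is odd, and both vanish if $m=2$ or $4$.

For $m=0$, take the lowest eigenvector $y$ of the submatrix, extended by zeros, and put

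$$Y(w)=\sum\frac{y_\omega}{1-\bar\omega w},\qquad Y^*(w)=\sum\frac{\bar U_\omega y_\omega}{1-\bar\omega w}.$$

Since $\bar U_\omega y_\omega=\pm\bar\omega\bar y_\omega$, we have $Y^*=\mp\bar w\bar Y$ on the circle. We can therefore choose $\chi_\kappa$ so that $(D_0y)_\kappa=Y(\kappa)-\chi_\kappa Y^*(\kappa)=0$. By symmetry $(D_0y)_{\bar\kappa}=0$ too. So $y$ is an eigenvector of $D_0$, and it is the lowest one when $T$ is large.

Thus for every $m$ the lowest eigenvector has a zero entry $y_\omega$. Define $Y$ as above for each $m$. We claim that $Y(\omega)\ne0$ at such an entry, if $T$ is large. Indeed, $Y$ tends to $y_\beta/(1-\bar\beta w)+\bar y_\beta/(1-\beta w)$, whose numerator is real and of degree at most one. It can vanish on the circle only at $\pm1$, and then $y_\beta/\bar y_\beta=\pm\bar\beta$. But $y_\beta/\bar y_\beta=\pm U_\beta\bar\beta$, and $U_\beta$ is nonreal.

Fix $T$ so large that all this holds, and that the least eigenvalues of the $D_m$ differ from one another by less than 1.

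(ii) *Eighteen points.* Put $\gamma^0_\xi=3\Gamma_{\xi^3}$ and $v^0_\xi=\xi^\nu\chi_{\xi^3}$, with $\nu=1$ or $2$. If $\xi$ is nonreal and $\xi^3=\pm1$, then $v^0_\xi$ is nonreal. If $\xi^3=\beta$, then $(v^0_\xi)^6=-\beta^{2\nu}\ne1$. If $\xi^3=\kappa$, then $(v^0_\xi)^6=\beta^\nu\chi_\kappa^6$, and we choose $\nu$ so that this is not 1. Hence $v^0_\xi$ is nonreal for all nonreal $\xi$.

Write $k+\nu=3m+l$ with $0\le l\le2$, and let $A^0=A(\gamma^0,(v^0_\xi\xi^k))$. We have

$$\sum_{\zeta^3=\omega}\frac{\zeta^j}{1-\bar\zeta w}=\frac{3w^j}{1-\bar\omega w^3}\qquad(j=0,1,2).\tag{7}$$

Also, the sum of $t^{-j}(1-t^l)/(1-t)$ over $t=\beta,\bar\beta$ is $3-l$ if $j<l$, and $-l$ otherwise. It follows that $A^0$ preserves each of the three spaces of vectors $(\xi^jz_{\xi^3})_{\xi\in\Xi}$, $z\in\mathbb C^6$. It acts on $z$ as $3D_m-l$ if $j\ge l$, and as $3D_{m+1}+3-l$ if $j<l$. So the eigenspace of its least eigenvalue $\lambda_0$ is

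$$\mathcal N=\{(\xi^lG(\xi)\,y_{\xi^3})_{\xi\in\Xi}:\ \deg G\le2-l\},$$

where $y$ is the lowest eigenvector of $D_m$. Choose a nonreal $\xi_*$ with $y_{\xi_*^3}=0$. Every vector of $\mathcal N$ vanishes at $\xi_*$ and $\bar\xi_*$.

(iii) *The perturbation.* Put

$$\tau=\sqrt s,\qquad\gamma=\gamma^0+\tau\gamma',\qquad v_\xi=v^0_\xi e^{i\tau\varphi_\xi},$$

where $\gamma'_{\bar\xi}=\gamma'_\xi$ and $\varphi_{\bar\xi}=-\varphi_\xi$ are real. Then $A(\gamma,(v_\xi\xi^k))=A^0+\tau A'+O(s)$, with $A'$ linear in $(\gamma',\varphi)$.

Let $\gamma'$ be supported on the three conjugate pairs with $\xi^3\in\{\beta,\bar\beta\}$, and choose it so that $\sum\gamma'_\xi\xi^j=0,1,0$ for $j=0,1,2$. If $\varphi=0$, the form $A'$ on $\mathcal N$ is a positive multiple of $\operatorname{Re}(G_0\bar G_1+G_1\bar G_2)$, where the $G_j$ are the coefficients of $G$. So the compression of $A'$ to $\mathcal N$ has a simple least eigenvalue. Its unit eigenvector $x^0$ corresponds to a multiple of $1$, $1-w$ or $1-\sqrt2w+w^2$. By (7),

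$$F_0(w):=\sum\frac{x^0_\zeta}{1-\bar\zeta w}=3w^lG(w)Y(w^3),$$

and this does not vanish at $\xi_*$ or $\bar\xi_*$. The simplicity and the nonvanishing persist for small $\varphi$.

Let $x^1=-(A^0-\lambda_0)^+A'x^0$, where $^+$ denotes the inverse on $\mathcal N^\perp$, extended by zero on $\mathcal N$. We want $x^1$ to be nonzero at $\xi_*$ or $\bar\xi_*$.

Add $t$ to $\varphi_{\xi_*}$ and $-t$ to $\varphi_{\bar\xi_*}$. This leaves the compression and $x^0$ unchanged. It adds to $A'x^0$ a vector $td$ supported on $\{\xi_*,\bar\xi_*\}$. Since $(A^0x^0)_{\xi_*}=0$, we find $d_{\xi_*}=-iF_0(\xi_*)\ne0$. As $d\perp\mathcal N$, we have $d^*(A^0-\lambda_0)^+d>0$. Hence the desired property holds for all $t$ with at most one exception.

The property is open in $\varphi$, so we can secure it for the eighteen residue classes of $k$ one after another. Fix such a $\varphi$. For each class, interchange $\xi_*$ and $\bar\xi_*$ if necessary so that $x^1_{\xi_*}\ne0$.

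(iv) *Proof of* (a) *and* (b). Write $I=I_k$ and $\sigma_k=e^{-s(k+\lambda)}$, so that $I(r\xi)=e^{-s(\gamma_\xi-\lambda)}v_\xi\xi^k$. For bounded $\lambda$, the Pick matrix of these values is

$$\Pi=\Big(\frac{1-I(r\xi)\overline{I(r\zeta)}}{1-r^2\xi\bar\zeta}\Big)=A^0+\tau A'-\lambda+O(s).\tag{8}$$

The right side is positive definite when $\lambda$ is a large negative constant. So the actual $\lambda$ is bounded below, by Pick's theorem. It is bounded above because $|I|\le1$. This proves (a). Assertion (b) follows from

$$\frac{(1-|a|^2)(1-r^2)}{|1-\bar ar\xi|^2}=1-|b_a(r\xi)|^2\le1-|I(r\xi)|^2=O(s).$$

(v) *Proof of* (c). For $F=\sum x_\zeta/(1-r\bar\zeta w)$, the reproducing property in the Hardy space $H^2$ gives

$$x^*\Pi x=\operatorname{dist}(F,IH^2)^2.$$

Since $IH^2$ has codimension at most 17, $\Pi$ has a unit null vector $x$, and the corresponding $F$ lies in $IH^2$. As $\Pi$ is semidefinite, $x$ is a lowest eigenvector. By (8) and first-order perturbation theory, after multiplication by a unimodular factor, $x\to x^0$ and the component of $x$ in $\mathcal N^\perp$ is $\tau x^1+o(\tau)$. Hence $|x_{\xi_*}|\asymp\tau$.

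The function $F-x_{\xi_*}/(1-r\bar\xi_*w)$ tends to $F_0$ uniformly near $\xi_*$, and $F_0(\xi_*)\ne0$. By Hurwitz's theorem, applied to $(1-r\bar\xi_*w)F$, the function $F$ has exactly one zero $a$ in a small fixed disc about $\xi_*$. This zero satisfies

$$|1-r\bar\xi_*a|\asymp\tau,\qquad|F'(a)|\asymp1/\tau.$$

The function $F_1=F/(w-a)$ has coefficients $x'_\zeta=x_\zeta/(\zeta/r-a)$. These are bounded, and $|x'_{\xi_*}|\asymp1$. Since $\Pi\to A^0-\lambda_0$, whose null vectors vanish at $\xi_*$, we get $\operatorname{dist}(F_1,IH^2)\asymp1$.

In particular $F_1\notin IH^2$, so $a$ is a zero of $I$. Write $I=b_a\tilde I$. The zeros of $\tilde I$ are zeros of $F_1$, so they stay away from $\xi_*$, and $|\tilde I(a)|\to1$. Therefore

$$1\asymp\operatorname{dist}(F_1/\tilde I,\,b_aH^2)^2=(1-|a|^2)\frac{|F'(a)|^2}{|\tilde I(a)|^2}\asymp\frac{1-|a|}{s}.\qquad∎$$

**9.** With the data of Lemma 3 put

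$$\Phi(w)=\frac{r^{-18}-r^{18}}{18}\sum_{\xi\in\Xi}\frac{e^{-s\gamma_\xi}\bar v_\xi}{1-r\bar\xi w},\qquad g_s=\operatorname{Re}\Phi\quad(|w|=1).$$

The function $g_s$ is even in $\theta$. For $|u|\le\pi/18$,

$$g_s(\xi e^{iu})=\operatorname{Re}\Big[\bar v^0_\xi\Big(1+\frac{s+iu}{s-iu}\Big)\Big]+O(\sqrt s).\tag{9}$$

**LEMMA 4.** *Fix $0<\epsilon<\frac12$. Let $s$ be small and $s^{-1/10}\le k\le3/s$. Put $h=k^{\epsilon-1}$ and $\eta_k=sh^2$. Then $E_k(g_s)\ge\sigma_k-O(\eta_k)$. Moreover, there are $p,\tilde p\in P_k$ with $\|p-\tilde p\|\gtrsim s/h$ such that each of the errors $e=g_s-p$ and $e=g_s-\tilde p$ satisfies*

$$\|e\|\le\sigma_k+O(\eta_k),\qquad e(\pm1)=\sigma_kv_{\pm1}+O(\eta_k),\qquad e(\xi)=\sigma_k\operatorname{Re}v_\xi+o(s)\quad(\xi\in\Xi).$$

*The estimates are uniform in $k$; the constants may depend on $\epsilon$.*

*Proof.* We have $\sigma_k\asymp1$, $h\to0$ and $s/h\to0$. Call a quantity *negligible* if it is $O(k^{-N})$ for every $N$. Since $1/s\le k^{10}$, it stays negligible when multiplied by a fixed power of $1/s$.

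Call a function of $\theta$ *slow* if its $j$th derivative is $O(h^{-j})$ for every $j\ge0$. The Fourier coefficients of a slow function with index exceeding $k$ in modulus have negligible absolute sum. An integral without limits denotes the mean over the circle. Put

$$\Delta(w)=1-r^{18}w^{18},\qquad B(w)=\frac{w^{18}-r^{18}}{\Delta(w)},\qquad W(w)=\Delta(w)\Delta(1/w).$$

On the circle $|B|=1$ and $W\asymp\operatorname{dist}(w,r\Xi)^2$.

(i) *Removing the zeros near the circle.* Let $Z$ consist of the zeros $a=|a|e^{i\theta_a}$ of $I_k$ with $y_a:=1-|a|<h$, counted with multiplicity. Write $I_k=J\prod_Zb_a$. Then $J$ is slow. We shall replace $\prod_Zb_a$ by a slow function with the same values on $r\Xi$.

For $a\in Z$ let $\rho_a=\operatorname{dist}(e^{i\theta_a},r\Xi)$. Lemma 3(b) gives $y_a\lesssim(\rho_a+y_a)^2$. Hence $y_a\lesssim\rho_a^2$ and $y_a/\rho_a\to0$. For trigonometric polynomials $R$ of degree at most 18, viewed as Laurent polynomials, define

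$$\Lambda_a(R)=\frac12\int_{|a|}^{1/|a|}\frac{R(te^{i\theta_a})}{W(te^{i\theta_a})}\,\frac{dt}{t}.$$

If $\alpha\in r\Xi$, then $R_\alpha(w)=W(w)(w+\alpha)/(w-\alpha)$ is such a polynomial, and direct integration gives

$$\exp(-\Lambda_a(R_\alpha))=b_a(\alpha).\tag{10}$$

On the segment of integration $W=(1+o(1))W(e^{i\theta_a})$, and the substitution $t\mapsto1/t$ conjugates $W$. So $m_a=\Lambda_a(1)$ is positive, and $m_a\asymp y_a/\rho_a^2\lesssim1$. Expanding $R$ as a function of $\theta$ about $\theta_a$, we get

$$\Lambda_a(R)=m_aR(\theta_a)+m_a'R'(\theta_a)+O(h^2\|R\|)=m_aR(\theta_a')+O(h^2\|R\|).$$

Here $m_a'=O(m_ay_a)$ is real, by the same substitution, and $\theta_a'=\theta_a+m_a'/m_a$.

Fix a smooth $\psi\ge0$, supported in $[0,1]$, with $\int_0^1\psi=\pi$. Define on the circle

$$\mu_a(\theta)=\frac{m_a}{h}\Big[\psi\Big(\frac{\theta-\theta_a'}h-j\Big)+\psi\Big(\frac{\theta_a'-\theta}h-j\Big)\Big].$$

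We take $j=1$ if the angular distance from $\theta_a'$ to $\Xi$ is at least $3h$, and $j=4$ otherwise. Then $\mu=\sum_Z\mu_a$ is even and nonnegative, has $\int\mu\lesssim1$, and vanishes within distance $h$ of $\Xi$.

The functional $\sum\Lambda_a(R)-\int R\mu$ is real, invariant under $\theta\mapsto-\theta$, and $O(h^2\|R\|)$. So it equals $\int R\mu_1$ for a real even trigonometric polynomial $\mu_1$ of degree at most 18, with $\|\mu_1\|\le c_1h^2$ for a constant $c_1$. Put

$$H(w)=\int\frac{e^{i\theta}+w}{e^{i\theta}-w}\,W(\mu+\mu_1)\ +\ 2c_1h^2r^{18}(r^{18}-w^{18}).$$

By (10), $e^{-H}=\prod_Zb_a$ on $r\Xi$. Hence $S=\sigma_kJe^{-H}$ satisfies (6), and it has real Taylor coefficients. On the circle,

$$\operatorname{Re}H=W(\mu+\mu_2)-c_1h^2(1-r^{36}),\qquad0\le\mu_2:=\mu_1+c_1h^2\lesssim h^2.\tag{11}$$

The subtracted constant is $O(\eta_k)$.

On the support of $\mu_a$, the $j$th derivative of $W$ is $O((\rho_a+h)^2h^{-j})$, and $m_a(\rho_a+h)^2\lesssim h$. So $W\mu_a$ is slow. Its support has length $O(h)$, so its $n$th Fourier coefficient is $O(h(1+h|n|)^{-N})$ for every $N$. It follows that $H$ and $S$ are slow.

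(ii) *The two polynomials.* Let $z(w)=w^kB(w)S(1/w)$. By (6), $z$ and $\Phi$ have the same principal parts at the points $\xi/r$. So $\Phi-z$ is analytic for $1<|w|<\infty$ and is $O(w^k)$ at infinity. Its Fourier coefficients are real, and they vanish above index $k$.

Its coefficients below index $-k$ have negligible absolute sum, since $S$ is slow and the Taylor coefficients of $B$ have absolute sum at most 3. Discard them and take real parts. We obtain $p\in P_k$ with

$$g_s-p=\operatorname{Re}z+\text{negligible},\qquad|z|=\sigma_ke^{-\operatorname{Re}H}\le\sigma_ke^{-W\mu}+O(\eta_k).\tag{12}$$

Let $a$ be the zero of Lemma 3(c); it belongs to $Z$. The support of $\mu_a$ lies within $O(h)$ of $\theta_a$, and at distance at least $h$ from $\Xi$. So $W\gtrsim\rho_a^2$ there, and $W\mu_a\gtrsim s\mu_a/m_a$. Since $W\mu$ is bounded, (12) shows that for a small constant $c>0$ the function

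$$b(\theta)=cs\,[\mu_a(\theta)+\mu_a(-\theta)]/m_a$$

satisfies $|z|+b\le\sigma_k+O(\eta_k)$. This function is slow and even, vanishes on $\Xi$, and has norm $\asymp s/h$.

Let $\tilde p$ be $p$ plus the $k$th Fourier sum of $b$. Then the assertions about $\|p-\tilde p\|$ and $\|e\|$ hold.

(iii) *The errors on $\Xi$.* For $\xi\in\Xi$ we have $z(\xi)=\xi^k\overline{S(\xi)}$, and $|S(\xi)|=\sigma_k+O(\eta_k)$ by (11). Put $\ell(t)=\log S(\xi e^{-t})$ for $0\le t\le s$. We claim that $\ell''=O(1/h)$.

A zero $a$ of $J$ has $1-|a|\ge h$, and it contributes $O((1-|a|)/|1-\bar ar\xi|^3)$ to $\ell''$. This is $O(1/h)$ by Lemma 3(b). The function $H$ contributes

$$O\Big(h^2+\int W\mu\,|e^{i\theta}-\xi|^{-3}\Big)=O(1/h).$$

This proves the claim.

By the Cauchy–Riemann equations and (11), $|\operatorname{Im}\ell'(0)|=|(W\mu_2)'(\xi)|=O(h^2)$. So the arguments of $S(\xi)$ and $S(r\xi)$ differ by $O(sh^2+s^2/h)=o(s)$. By (6),

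$$z(\xi)=(\sigma_k+O(\eta_k))\,\bar v_\xi\,e^{i\,o(s)}.$$

For $\xi=\pm1$ both $z(\xi)$ and $v_\xi$ are real, so the last factor is 1. This gives the stated values of $e$.

(iv) *The lower bound for $E_k(g_s)$.* On the circle write $z=|z|e^{i\Theta}$. Then $e^{i\Theta}=w^kBX$, where $X=\bar Je^{i\operatorname{Im}H}$ is slow and unimodular. Put

$$G(w)=\prod_{J(a)=0}(1-\bar aw)\prod_{a\in Z}(1-e^{-i\theta_a}w),\qquad U=|G|^2e^{\operatorname{Re}H}/W.$$

With $d=\deg I_k\le17$, we have on the circle

$$Ue^{i\Theta}=\text{const}\cdot w^{k+18-d}\,G^2e^H/\Delta^2.$$

This function has no Fourier coefficients of index $\le k$.

Let $L=\lceil1/\eta_k\rceil$, which is at most a fixed power of $k$. For $2\le j\le2L+2$,

$$Ue^{ij\Theta}=w^{jk}\cdot\big(B^{j-1}w^{18}/\Delta^2\big)\cdot\big(|G|^2e^{\operatorname{Re}H}X^j\big).$$

The middle factor is analytic in the disc and is $O(s^{-2})$. The $N$th derivative of the last factor is $O((j/h)^N)$, so its coefficients of index $\le-jk/2$ have negligible absolute sum. Hence the coefficients of $Ue^{ij\Theta}$ of index $\le k$ are negligible, uniformly in $j$. The same holds with $Ue^{-\operatorname{Re}H}$ in place of $U$.

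Let $q$ be the best approximation to $g_s$ from $P_k$, and put $\beta_L=4^{-L}\binom{2L}{L}$. Expand the powers of $\cos\Theta$ in exponentials, treating negative $j$ by conjugation. Since $\|p-q\|=O(1)$, we obtain, up to negligible terms,

$$\begin{aligned}\sigma_k\beta_{L+1}\int Ue^{-\operatorname{Re}H}&=\int(g_s-p)\,U\cos^{2L+1}\Theta=\int(g_s-q)\,U\cos^{2L+1}\Theta\\&\le E_k(g_s)\int U\cos^{2L}\Theta=E_k(g_s)\,\beta_L\int U.\end{aligned}\tag{13}$$

Here $\beta_L\ge1/(2L+1)$ and $\beta_{L+1}/\beta_L=1-O(\eta_k)$.

Since $\deg G\le17$, the mean of $G$ over $\Xi$ is $G(0)=1$. So $|G|\gtrsim1$ near some point of $\Xi$, and $\int U\gtrsim1/s$. On the support of $\mu$ we have $G=O(h)$. Hence, by (11),

$$\int U(1-e^{-\operatorname{Re}H})\le\int U\operatorname{Re}H\lesssim\int|G|^2(\mu+\mu_2)\lesssim h^2\lesssim\eta_k\int U.$$

With (13), this gives $E_k(g_s)\ge\sigma_k-O(\eta_k)$. ∎

**10.** *Proof of Theorem 2.* Consider compact sets $\mathcal G\subset[-1,1]\times\mathbb R$ that project onto $[-1,1]$. Put

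$$\|\mathcal G-p\|=\max_{(x,y)\in\mathcal G}|y-p(x)|,\qquad E_k(\mathcal G)=\min_{p\in P_k}\|\mathcal G-p\|.$$

Say that $\mathcal G$ has *property $(k,M)$* if there are $p,\tilde p\in P_k$ with

$$\|p-\tilde p\|>M\big(\|\mathcal G-p\|+\|\mathcal G-\tilde p\|-2E_k(\mathcal G)\big).$$

For fixed $k$, both $\|\mathcal G-p\|$ and $E_k(\mathcal G)$ are continuous in the Hausdorff metric, so the property is open. If the graph of $f$ has it, then $M_k(f)>M$ by (1).

A *stage* consists of an even $C^\infty$ function $f$ of $\theta$, an integer $n\ge17$, a polynomial $q\in P_{n+1}$, and a number $a>\|f-q\|$. Its set $\mathcal G$ is the graph of $f$ together with the vertical segments

$$\{\operatorname{Re}\xi\}\times[q(\xi)-a,\ q(\xi)+a]\qquad(\xi\in\Xi).$$

*Claim.* Given a stage, $0<\epsilon<\frac12$ and $\delta>0$, there is a stage $(\hat f,\hat n,\hat q,\hat a)$ with $\hat n>n$, $\hat a\le a/2$ and $\|\hat f-f\|\le5a$. Its set $\hat{\mathcal G}$ is within $\delta$ of $\mathcal G$, and has property $(k,k^{3-4\epsilon})$ for all $n<k\le\hat n$.

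To prove this, choose a smooth even $V$ with $|V|\le1$ and $V(\xi)=\operatorname{Re}v^0_\xi$ on $\Xi$. Put

$$\Psi=\cos^{2N}9\theta,\qquad F=(1-\Psi)f+\Psi\,(q-aV),\qquad t=(a-\|f-q\|)\sin^29\theta.$$

Then $t\in P_{18}$, and $|F-q|\le a-t$. Fix $N$ so large that the graph of $F$, together with the segments of $\mathcal G$, forms a set $\mathcal F$ within $\delta/2$ of $\mathcal G$. From here on, constants may depend on these choices.

Put $\hat f=F+ag_s$. By (9), $\|\hat f-f\|\le5a$ for small $s$. Also $\hat f=F+O(\sqrt s)$ at angular distance at least $\sqrt s$ from $\Xi$, while

$$(\hat f-q)(\xi e^{iu})=a\operatorname{Re}\Big[\bar v^0_\xi\,\frac{s+iu}{s-iu}\Big]+O(\sqrt s)\qquad(|u|\le\sqrt s).\tag{14}$$

So the graph of $\hat f$ tends to $\mathcal F$ as $s\to0$.

By Lemma 3(a) there is an integer $\hat n\in[1/s,2/s]$ with $\sigma_{\hat n}-\sigma_{\hat n+1}\gtrsim s$. For $k\ge s^{-1/10}$, the smooth function $F$ differs negligibly from its Fourier sum $F_k\in P_k$. With the polynomial $p$ of Lemma 4 for degree $\hat n+1$, put

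$$\hat q=F_{\hat n+1}+ap,\qquad\hat a=a\sigma_{\hat n+1}+c_2\eta_{\hat n+1}.$$

We take the constant $c_2$ so large that $\hat a>\|\hat f-\hat q\|$. By Lemma 3(a), $\hat a\le a/2$ for small $s$.

By (14) and Lemma 4,

$$\hat q(\xi)=q(\xi)+(a-\hat a)\operatorname{Re}v^0_\xi+O(\sqrt s).$$

So each new segment lies in an $O(\sqrt s)$-neighborhood of the old one. Hence $\hat{\mathcal G}\to\mathcal F$, and $\hat{\mathcal G}$ is within $\delta$ of $\mathcal G$ for small $s$. We now verify the property in two ranges of $k$.

(a) Suppose $s^{-1/10}\le k\le\hat n$. Let $Q$ be either of $F_k+ap$ and $F_k+a\tilde p$, with $p,\tilde p$ from Lemma 4. For all $\xi\in\Xi$,

$$|Q(\xi)-\hat q(\xi)|\le a(\sigma_k-\sigma_{\hat n+1})+O(\eta_k).$$

For $\xi=\pm1$ this follows from Lemma 4, since $\eta_{\hat n+1}\le\eta_k$. For nonreal $\xi$ the errors $o(s)$ are absorbed, because $|\operatorname{Re}v_\xi|$ is bounded away from 1 and $\sigma_k-\sigma_{\hat n+1}\gtrsim s$. Consequently

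$$\|\hat{\mathcal G}-Q\|\le a\sigma_k+O(\eta_k),\qquad E_k(\hat{\mathcal G})\ge E_k(\hat f)\ge a\sigma_k-O(\eta_k).$$

The two choices of $Q$ are at distance $\gtrsim s/h=k^{3-3\epsilon}\eta_k$. This gives property $(k,k^{3-4\epsilon})$ for small $s$.

(b) Suppose $n<k<s^{-1/10}$. By what was shown above, both $\|\hat{\mathcal G}-q\|$ and $\|\hat{\mathcal G}-(q+t)\|$ are at most $a+O(\sqrt s)$.

By (14), the values of $\hat f$ at $\theta=0$ and $\theta=\sqrt s$ differ by $2a+O(\sqrt s)$. By Bernstein's inequality, those of its best approximation from $P_k$ differ by $O(k\sqrt s)$. Hence $E_k(\hat{\mathcal G})\ge a-O(s^{2/5})$. Since $\|t\|$ is a fixed positive number, $\hat{\mathcal G}$ has property $(k,M)$ with $M\asymp s^{-2/5}$. For small $s$ this exceeds $k^3$. The claim is proved.

Start from the stage $f=q=0$, $n=17$, $a=1$, and apply the claim repeatedly with $\epsilon=\epsilon_j\to0$. After each step, choose a closed Hausdorff ball about the new set in which the finitely many properties just obtained persist. Choose each subsequent $\delta$ so small that the next set stays in the interior of all balls already chosen.

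The numbers $a$ decrease geometrically. So the functions converge uniformly to a continuous $f$, and the sets converge to its graph. This graph lies in every one of the balls. Therefore $M_k(f)>k^{3-4\epsilon_j}$ for each degree $k$ treated at the $j$th step, and every $k>17$ is treated at some step. ∎

**REMARK 2.** In case (b), $s$ may be taken as small as we please after $n$ has been fixed. So $M_n(f)$ can be made to exceed any prescribed sequence infinitely often, and the restriction to a subsequence in Corollary 1 cannot be removed. The function of Theorem 2 is only asserted to be continuous. We have not determined the exponent for smoother classes.
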